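# No effective complete system of probabilistic independence rules for connected non-star graphs of unbounded branching

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic independence; Generalized rules; Implication problem; Undecidability

**Abstract.** A rule of probabilistic independence can be drawn as a graph, with an edge between two variables whenever one of its statements declares them independent given some set. The known generalized rules have very simple graphs, which raises the question for which classes of graphs the list of rules can be completed. For stars, one generalized rule suffices. In this paper it is shown, for finite-valued variables, that no recursively enumerable system of sound rules is complete for a class of connected non-star graphs whose branching $\sum_v\max(\deg v-2,0)$ is unbounded. This covers the stars with one subdivided edge, the graphs $K_{2,n}$ of the generalized semi-graphoid rules, and trees of maximum degree three with arbitrarily many leaves. A dichotomy follows for classes of connected graphs in which runs of vertices of degree two have bounded length: an effective complete system exists if and only if all but finitely many of the graphs are stars.

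## 1. Introduction

Reasoning about probabilistic independence is traditionally done by means of rules. The semi-graphoid rules [11] are sound but incomplete [14], and no finite system is complete [15]. This has led to the study of *generalized* rules, which involve any number of variables. Five such rules, $G3$ to $G7$, are given in [2]. Bolt [1] added two generalizations of the semi-graphoid rule, $G2$a and $G2$b, found two further rules, $A8$ and $A9$, and asked whether the supply of generalized rules provable by multiinformation ever ends.

The aim behind this work is a complete description of independence by rules. For unrestricted statements the aim is unattainable, since Li [8] and Kühne and Yashfe [7] showed that the implication problem is undecidable. Herrmann [5] had proved the same for embedded multivalued dependencies, and Li [9] later did so for pairs of Bayesian networks. The known generalized rules, however, are far from unrestricted. In [1] each rule is drawn as a graph, with a statement $\langle X,Y\mid Z\rangle$ represented by an edge $XY$. Rule $G6$ then is a star, and $G2$a, $G2$b, $G4$, $A8$ and $A9$ all have a graph $K_{2,n}$. For stars a complete description exists, essentially by the work of Sagiv and Walecka [12]; see also [16]. One may therefore hope that other simple classes of graphs can be completed too.

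In this paper that hope is shown to fail for every class of connected non-star graphs with unbounded branching (Proposition 2). It fails as soon as one edge of the stars is subdivided (Proposition 1), and also for trees in which no variable is compared with more than three others. For connected graphs without long runs of vertices of degree two, this determines exactly which classes have an effective complete system (Corollary 2). The results concern all sound rules with the given graphs, whatever the method by which they are proved.

The reductions in [5,7,8] force the values of the variables to carry a group structure. In a tree it cannot even be forced that two adjacent variables have a nonconstant function in common (Remark 1). The proof given here therefore builds two separate stacks of values, one for each side of the graph, and compares values only across the two sides. This idea is borrowed from Mihailova's construction in a product of two free groups [10].

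## 2. Preliminaries

### 2.1. Rules and their graphs

All random variables have finitely many values, and set union is written as concatenation. A triplet $\langle I,J\mid K\rangle$, with $I,J,K$ pairwise disjoint and $I,J$ nonempty, states that $I$ and $J$ are independent given $K$. Symmetry and the semi-graphoid rule

$$A2:\quad \langle I,JJ'\mid K\rangle\ \leftrightarrow\ \langle I,J\mid K\rangle\wedge\langle I,J'\mid JK\rangle$$

are used freely. Also needed is the following part of Studený's rule $A3$ [14]:

$$\langle A,B\mid CDK\rangle\wedge\langle A,B\mid K\rangle\wedge\langle C,D\mid AK\rangle\wedge\langle C,D\mid BK\rangle\ \rightarrow\ \langle A,B\mid CK\rangle .$$

Values are written in lower case, and $[a,b,\ldots]$ means that the listed values have positive joint probability. If $\langle I,J\mid K\rangle$ holds, then

$$[i,k]\ \text{ and }\ [j,k]\quad\text{imply}\quad[i,j,k].\tag{1}$$

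A *rule* consists of finitely many premise triplets and a consequent triplet. It is *sound* if every distribution that satisfies the premises satisfies the consequent.

The *graph* of a rule has the variables of the rule as vertices. For each of its triplets $\langle I,J\mid K\rangle$, every variable of $I$ is joined to every variable of $J$; conditioning sets contribute no edges. A *format* is a class $\mathcal G$ of finite graphs. A rule has format $\mathcal G$ if its graph is isomorphic to a subgraph of a member of $\mathcal G$. The *branching* of a graph is $\sum_v\max(\deg v-2,0)$.

**Example 1.** Regard each variable set in the rules of [1,2] as one variable. The graph of $G6$ is a star. The graphs of $G2$a, $G2$b, $G4$, $A8$ and $A9$ are of the form $K_{2,n}$, and that of $G7$ is of the form $K_{n,n}$. The graph of $G5$ is a cycle, and that of $G3$ consists of two disjoint stars.

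An *effective system* is a recursively enumerable set of sound rules. It is *complete for* $\mathcal G$ if it contains every sound rule of format $\mathcal G$. For example, take finitely many sound generalized rules whose instances can be generated by an algorithm. The rules derivable from them form an effective system, also if derivations may leave the format.

### 2.2. The word problem for finite groups

A *triangular presentation* consists of a finite set $\Gamma$ of generators, including a symbol $1$, and a set $\Theta$ of relations $\alpha\beta=\gamma$ between generators. For every $\alpha\in\Gamma$, the set $\Theta$ must contain $1\alpha=\alpha$ and $\alpha1=\alpha$, as well as $\alpha\bar\alpha=1$ and $\bar\alpha\alpha=1$ for some $\bar\alpha\in\Gamma$.

An *instance* $(\Gamma,\Theta,w)$ is a triangular presentation together with a generator $w$ other than the symbol $1$. It is *trivial* if $w$ is the identity in every finite quotient of the presented group. Any finite presentation together with a word can be converted into an instance by naming prefixes and inverses.

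Slobodskoi's theorem [13] is used in the form given in [3, Theorem 2.1]: there is a finitely presented group for which the words with a nontrivial image in some finite quotient form a recursively enumerable set that is not recursive. Consequently,

$$\text{the set of trivial instances is not recursively enumerable.}\tag{2}$$

## 3. A rule on a star with one subdivided edge

In this section a rule $GW$ is associated with each instance $(\Gamma,\Theta,w)$. It is shown that the rule is sound exactly if the instance is trivial.

The instance is first translated into a finite set of *names*:

$$S(\gamma,i,j),\quad L(\alpha,i),\quad R(\beta,j),\quad E(i),\quad F(j),\quad L^*(\theta,i,j),\quad R^*(\theta,i,j).$$

Here $\alpha,\beta,\gamma\in\Gamma$, $\theta\in\Theta$, and $i,j$ are integers modulo 2. Three kinds of formal constraints between names are declared.

- *Inclusions* $s\le t$. For all parameter values these are $s\le s$ and
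$$R(\beta,j)\le E(i),\qquad L(\alpha,i)\le F(j),\qquad S(\gamma,i,j)\le E(i),\qquad S(\gamma,i,j)\le F(j).$$
Moreover, for each relation $\theta$ of the form $\alpha\beta=\gamma$,
$$S(\gamma,i,j),\ S(\beta,i+1,j),\ L(\alpha,i)\ \le\ L^*(\theta,i,j),$$
$$S(\gamma,i,j),\ S(\alpha,i,j+1),\ R(\beta,j)\ \le\ R^*(\theta,i,j).$$

- *Meets* $s\sqcap t\le r$. For each such $\theta$ these are
$$L^*(\theta,i,j)\sqcap E(i)\le S(\gamma,i,j),\qquad L^*(\theta,i,j)\sqcap E(i+1)\le S(\beta,i+1,j),$$
$$R^*(\theta,i,j)\sqcap F(j)\le S(\gamma,i,j),\qquad R^*(\theta,i,j)\sqcap F(j+1)\le S(\alpha,i,j+1).$$

- *Crossings* $s\perp t$. These are $L(\alpha,i)\perp E(i+1)$ and $R(\beta,j)\perp F(j+1)$, each taken in both orders.

Finally, put $s_0=S(1,0,0)$ and $t_0=S(w,0,0)$.

The variables of the rule are $A$, $X$, $Y$, and three variables $Z_s,P_s,Q_s$ for each name $s$. Let $\mathbf P$ be the set of all $P_s$, let $\mathbf Q$ be the set of all $Q_s$, and let $\mathbf Z_{>s}=\{Z_t: s\le t,\ t\ne s\}$. Rule $GW$ has the premises

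$$\begin{array}{lll}
W1:&\langle A,\mathbf{PQ}\mid\emptyset\rangle&\\
W2:&\langle A,\mathbf{PQZ}_{>s}\mid Z_s\rangle&\text{for all }s\\
W3:&\langle A,XP_s\mid Z_s\rangle&\text{for all }s\\
W4:&\langle A,Z_s\mathbf Q\mid XP_s\rangle&\text{for all }s\\
W5:&\langle A,\mathbf P\mid YQ_s\rangle&\text{for all }s\\
W6:&\langle X,Y\mid AP_tQ_s\rangle&\text{for all }s,t\\
W7:&\langle A,X\mid YP_tQ_s\rangle&\text{for }s\le t\\
W8:&\langle X,Y\mid Z_sP_tP_rQ_s\rangle\ \wedge\ \langle A,P_r\mid XYP_tQ_s\rangle&\text{for }s\sqcap t\le r\\
W9:&\langle X,Y\mid P_tQ_s\rangle&\text{for }s\perp t\\
W10:&\langle A,Q_{t_0}\mid XYP_{t_0}Q_{s_0}\rangle&
\end{array}$$

and the consequ $\langle A,X\mid YP_{t_0}Q_{s_0}\rangle$.

In the graph of $GW$, the variable $Y$ is adjacent to $X$ only, and all other edges contain $A$. The graph thus is a star with one subdivided edge.

**Lemma 1.** *If the instance is not trivial, then $GW$ is not sound.*

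**Proof.** Take a finite quotient in which $w\neq1$, and let $M$ be its group algebra over the field with two elements. The generators act on $M$ by invertible linear maps. In $U=Me_0\oplus Me_1\oplus Mf_0\oplus Mf_1$ define the following subspaces, with $m$ ranging over $M$:

$$U_{S(\gamma,i,j)}=\{\gamma m\,e_i+m f_j\},\qquad U_{L(\alpha,i)}=\{\alpha m\,e_i+m\,e_{i+1}\},\qquad U_{R(\beta,j)}=\{mf_j+\beta m f_{j+1}\},$$
$$U_{E(i)}=Me_i+Mf_0+Mf_1,\qquad U_{F(j)}=Me_0+Me_1+Mf_j .$$

For a relation $\theta$ of the form $\alpha\beta=\gamma$, let

$$U_{L^*(\theta,i,j)}=U_{S(\gamma,i,j)}+U_{L(\alpha,i)}=\{(\gamma m+\alpha m')e_i+m'e_{i+1}+mf_j\},$$
$$U_{R^*(\theta,i,j)}=U_{S(\gamma,i,j)}+U_{R(\beta,j)}=\{\gamma m\,e_i+(m+m')f_j+\beta m'f_{j+1}\}.$$

A vector of the first space lies in $U_{E(i)}$ exactly if $m'=0$, and in $U_{E(i+1)}$ exactly if $m'=\beta m$. These two intersections are $U_{S(\gamma,i,j)}$ and $U_{S(\beta,i+1,j)}$. A vector of the second space lies in $U_{F(j)}$ exactly if $m'=0$, and in $U_{F(j+1)}$ exactly if $m'=m$. These two intersections are $U_{S(\gamma,i,j)}$ and $U_{S(\alpha,i,j+1)}$. The remaining constraints are immediate from the definitions. Hence $U_s\subseteq U_t$ for every inclusion, $U_s\cap U_t=U_r$ for every meet, and $U_s+U_t=U$ for every crossing. However, $U_{s_0}\not\subseteq U_{t_0}$.

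Let $\pi_s:U\to U/U_s$ be the quotient map. Take $A,X,Y$ independent and uniform on $U$, and put

$$Z_s=\pi_s(A),\qquad P_s=\pi_s(X-A),\qquad Q_s=\pi_s(Y-A).$$

So $P_s$ and $Q_s$ are keys with which $Z_s$ can be read from $X$ and from $Y$, respectively. Each of the triples $(A,X-A,Y-A)$, $(A,X,Y-A)$ and $(A,X-A,Y)$ consists of independent variables. This gives $W1$ to $W6$. The other premises hold for the following reasons.

- In $W7$ the condition is equivalent to $(Y,\pi_sA,\pi_tX)$.
- In the first triplet of $W8$ the condition is equivalent to $\pi_sY$ together with a function of $(A,X)$.
- In the second triplet of $W8$, and in $W10$, the condition determines the second argument.
- In $W9$ the pairs $(X,P_t)$ and $(Y,Q_s)$ are equivalent to $(X,\pi_tA)$ and $(Y,\pi_sA)$. These are independent because $U_s+U_t=U$.

Given $YP_{t_0}Q_{s_0}$, the variable $A$ is uniform on a coset of $U_{s_0}$. Observing $X$ as well confines it to a coset of the smaller space $U_{s_0}\cap U_{t_0}$. The consequent therefore fails. □

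An arbitrary distribution satisfying the premises need not resemble this example. Only the following weak structure is recovered from it.

A *frame* consists of two finite sets $\mathcal A$ and $\Omega$, and a relation $\sim_s$ between $\mathcal A$ and $\Omega$ for each name $s$, subject to three conditions. For $a,a'\in\mathcal A$, write $a\equiv_s a'$ if $a\sim_t\omega\Leftrightarrow a'\sim_t\omega$ for all $\omega\in\Omega$ and all $t$ with $s\le t$. Define $\omega\equiv_s\omega'$ likewise. The conditions are:

- (F1) If $s\le t$ and $a\sim_s\omega$, then $a\sim_t\omega$.
- (F2) If $s\sqcap t\le r$, $a\sim_s\omega$ and $a\sim_t\omega$, then $a\sim_r\omega$.
- (F3) If $s\perp t$, then for all $a$ and $\omega$ there are $a'\equiv_s a$ with $a'\sim_t\omega$, and $\omega'\equiv_s\omega$ with $a\sim_t\omega'$.

**Lemma 2.** *If the instance is trivial, then in every frame $a\sim_{s_0}\omega$ implies $a\sim_{t_0}\omega$.*

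**Lemma 3.** *If in every frame $a\sim_{s_0}\omega$ implies $a\sim_{t_0}\omega$, then $GW$ is sound.*

The proofs of these two lemmas are given in Appendix A.

**Proposition 1.** *Rule $GW$ is sound if and only if the instance is trivial. Consequently, no effective system is complete for the format of all stars with one subdivided edge.*

**Proof.** The first statement combines Lemmas 1 to 3. Since $GW$ is computable from the instance, a complete effective system would enumerate the trivial instances, contrary to (2). □

**Remark 1.** The indirect route through frames has a reason. Let the variables of a distribution be divided into two sides. Take two independent copies of the distribution and an independent fair coin $J$. Give each variable on the first side both of its copies. Give each variable on the second side the value of $J$ and its $J$-th copy.

This preserves the mutual information between any set on the first side and any set on the second. The conditional mutual information of a triplet across the sides is a linear combination of such terms, so these triplets keep their truth values. Yet no nonconstant function of the first side is now a function of the second, because it would have to be a function of either copy alone. Premises with a bipartite graph thus cannot force the two sides to share a nonconstant variable.

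## 4. All connected formats of unbounded branching

In rule $GW$ the variable $A$ has a large degree. It is now shown that its role can be divided over the vertices of a tree.

An *$n$-carrier* in a graph consists of

- a subtree $T$, called the *trunk*, with a chosen vertex $A$;
- distinct vertices $X,Y,C_1,\ldots,C_n$ outside $T$;
- the edges $AX$ and $XY$;
- for each $C=C_i$, an edge from $C$ to an *even* vertex $A_C$ of $T$, that is, a vertex at even distance from $A$ in $T$.

**Lemma 4.** *For each $n\geq1$, every connected non-star graph of sufficiently large branching contains an $n$-carrier.*

**Proof.** Suppose first that some vertex $A$ has degree at least $n+2$. As the graph is connected and not a star, it has an edge $XY$ that avoids $A$ and has $X$ adjacent to $A$. Take $T=\{A\}$ and $n$ further neighbours of $A$.

Suppose now that all degrees are at most $n+1$. If the branching is large enough, there are $2n(n+1)$ vertices of degree at least three at pairwise distance at least three. The edges at these vertices form a forest, which extends to a spanning tree with at least $2n(n+1)$ leaves. In the two-colouring of this tree at least $n(n+1)$ leaves have the same colour, say black.

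By the degree bound the tree is not a star, so it has a black vertex $X$ that is not a leaf. Removing $X$ leaves at most $n+1$ components, one of which contains $n$ of the black leaves, $C_1,\ldots,C_n$. Let $A$ be the neighbour of $X$ in this component and let $Y$ be another neighbour of $X$ in the tree. Take for $T$ the component without $C_1,\ldots,C_n$. The vertex $A$ and the neighbours of the $C_i$ in the tree are all white, so these neighbours are even. □

**Lemma 5.** *Let $n$ be the number of variables $Z_s,P_s,Q_s$ of a rule $GW$. From $GW$ and any $n$-carrier one can compute a rule $GW'$, whose graph is contained in the carrier, that is sound if and only if $GW$ is sound.*

**Proof.** Identify the variables $Z_s,P_s,Q_s$ with $C_1,\ldots,C_n$, and put $A_X=A$. If $T=\{A\}$, take $GW'=GW$. Otherwise the other vertices of $T$ become new variables. Let $B$ be a neighbour of $A$ in $T$.

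*The rule.* By $A2$, split each premise of $GW$ with first argument $A$ into triplets $\langle A,C\mid K\rangle$ with a single variable $C$. Replace each of these by $\langle A_C,C\mid K\rangle$. Keep the premises of the form $\langle X,Y\mid K\rangle$, and keep the consequent. Add the following premises.

- $T1$: $\langle V',V\mid V''\rangle$ and $\langle V',V''\mid V\rangle$, for each path $V,V',V''$ in $T$.
- $T2$: for each $C\in\mathbf{PQ}X$ and each $K\subseteq\mathbf{PQ}\setminus C$ with $|K|\le2$,
$$\begin{array}{ll}\langle A,C\mid BK\rangle&\text{if }A_C=A,\\ \langle A,B\mid CDK\rangle\wedge\langle C,D\mid AK\rangle\wedge\langle C,D\mid BK\rangle&\text{if }A_C=D\ne A.\end{array}$$

All edges of the resulting rule $GW'$ belong to the carrier.

A counterexample to $GW$ becomes a counterexample to $GW'$ when all trunk variables are set equal to $A$. Indeed, in each added premise one of the first two arguments then is determined by the condition. For the converse, let $GW$ be sound, and consider a distribution that satisfies the premises of $GW'$.

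*A variable shared by the even vertices.* For adjacent trunk variables, let $\sigma(V,V')$ be the conditional distribution $\Pr(V'\mid V)$, regarded as a random variable. It is a function of $V$, and $V$ and $V'$ are independent given it.

For a path $V,V',V''$, the premises $T1$ give $\sigma(V,V')=\sigma(V'',V')$. Call this variable $\tau$. Since $\tau$ is a function of $V$ and

$$\Pr(V\mid V')=\sum_\tau\Pr(V\mid\tau)\Pr(\tau\mid V'),$$

the variables $\sigma(V',V)$ and $\Pr(\tau\mid V')$ are functions of each other. The same holds with $V''$ in place of $V$. Hence $\sigma(V',V)$ and $\sigma(V',V'')$ are functions of each other. (This is the usual argument for double Markov chains [4].)

As $T$ is connected, the variables $\sigma(V,V')$ with $V$ even are all functions of each other. So $H=\sigma(A,B)$ is a function of every even trunk variable, and $\langle A,B\mid H\rangle$ holds.

*Adding conditions.* Let $C$ and $K$ be as in $T2$, and suppose that $\langle A,B\mid HK\rangle$ holds.

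If $A_C=A$, then $T2$ gives $\langle A,C\mid BHK\rangle$, because $H$ is a function of $A$. Hence $\langle A,BC\mid HK\rangle$ holds. If $A_C=D\neq A$, then $H$ is a function of $D$, so $H$ may be added to the conditions of the three triplets in $T2$. Rule $A3$ then applies. In both cases $\langle A,B\mid CHK\rangle$ follows.

Apply this step to $P_t$, then to $Q_s$, and then to $X$. The last application is of the first kind, and gives

$$\langle A,X\mid HP_tQ_s\rangle\quad\text{for all names }s,t.\tag{3}$$

*Applying $GW$.* From (3) and $W6$ it follows that $\langle X,AY\mid HP_tQ_s\rangle$, and therefore

$$\langle X,Y\mid HP_tQ_s\rangle\quad\text{and}\quad\langle X,A\mid HYP_tQ_s\rangle .\tag{4}$$

Moreover, each premise $\langle A_C,C\mid K\rangle$ implies $\langle H,C\mid K\rangle$. All premises of $GW$ thus hold with $H$ in place of $A$. Soundness of $GW$ gives $\langle H,X\mid YP_{t_0}Q_{s_0}\rangle$. Together with the second triplet of (4) this gives $\langle AH,X\mid YP_{t_0}Q_{s_0}\rangle$, and so the consequent of $GW'$ holds. □

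The main result is based on Proposition 1 and these two lemmas.

**Proposition 2.** *Let $\mathcal G$ be a format that contains connected non-star graphs of arbitrarily large branching. Then no effective system is complete for $\mathcal G$. In particular, the set of sound rules of format $\mathcal G$ is not recursively enumerable, and hence not decidable.*

**Proof.** Suppose that the effective system $\mathcal R$ is complete for $\mathcal G$. Given an instance, enumerate $\mathcal R$. At the same time enumerate the rules $GW'$ for all $n$-carriers, whether or not they occur in $\mathcal G$. Stop when some rule has appeared in both lists.

If this happens, that rule is sound, and the instance is trivial by Lemma 5 and Proposition 1. Conversely, if the instance is trivial, then all rules $GW'$ are sound. By Lemma 4 one of them has format $\mathcal G$, so it belongs to $\mathcal R$. The procedure thus stops exactly on the trivial instances, contrary to (2). □

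**Corollary 1.** *No effective system is complete for any of the following formats:*

- *the graphs $K_{2,n}$, that is, the format of $G2$a, $G2$b, $G4$, $A8$ and $A9$;*
- *the graphs $K_{n,n}$, that is, the format of $G7$;*
- *any class of trees of maximum degree three with an unbounded number of leaves.* □

The rules provable by the multiinformation method form an effective system. The same is true if the method is extended with any recursively enumerable list of valid linear information inequalities with rational coefficients. In each of these formats, every such extension therefore misses some sound rule.

For stars the situation is different. Consider the following generalized rule, with $m\geq1$:

$$G^*:\quad\bigwedge_{i=1}^m\langle A,I_i\mid K_i\rangle\ \rightarrow\ \langle A,I\mid K\rangle,$$

where $K_1\subseteq K$, $K_{i+1}\subseteq I_iK_i$ for $i<m$, and $IK\subseteq I_mK_m$. The next proposition is the probabilistic form of the completeness theorem of Sagiv and Walecka [12]. It is not claimed as new; a short proof is included for convenience.

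**Proposition 3.** *A rule whose graph is contained in a star is sound if and only if its consequent follows from its premises by symmetry and one application of $G^*$.*

**Proof.** Write $f(K)$ for the mutual information of $A$ and $K$. The function $f$ is monotone, so the premises of $G^*$ give

$$f(K)\ge f(K_1)=f(I_1K_1)\ge f(K_2)=\cdots=f(I_mK_m)\ge f(IK).$$

Hence $G^*$ is sound.

Now take a rule whose graph is contained in a star. Up to symmetry, all its triplets have one variable $A$ as first argument. Let $\langle A,I\mid K\rangle$ be its consequent. Let $\mathcal D$ be the smallest family of sets that contains $K$, is closed under subsets, and contains $I'K'$ whenever it contains $K'$ for a premise $\langle A,I'\mid K'\rangle$. If $IK\in\mathcal D$, then $G^*$ applies.

Otherwise the secret sharing scheme of [6] gives a counterexample. Let $A$ be a uniform bit. For each set $N\notin\mathcal D$ of variables other than $A$, give the members of $N$ random bits that are uniform subject to having sum $A$. Do this independently for different $N$, given $A$. A set in $\mathcal D$ contains no such $N$ and is independent of $A$, whereas any other set determines $A$. So all premises hold and the consequent fails. □

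**Corollary 2.** *Let $\mathcal G$ be a class of connected graphs. Suppose that, for some constant $c$, every path of vertices of degree two in a member of $\mathcal G$ has at most $c$ vertices. Then the following are equivalent.*

1. *Up to isomorphism, all but finitely many members of $\mathcal G$ are stars.*
2. *Every sound rule of format $\mathcal G$ is derivable from $G^*$, symmetry and a fixed finite set of sound rules.*
3. *The set of sound rules of format $\mathcal G$ is decidable.*
4. *Some effective system is complete for $\mathcal G$.*

**Proof.** Finitely many graphs carry only finitely many rules, up to renaming. By Proposition 3, statement 1 therefore implies statements 2 and 3. Each of these implies statement 4.

Assume statement 4. By Proposition 2, the non-star members of $\mathcal G$ have branching at most some $b$. Such a member has at most $b$ vertices of degree at least three, and their degrees sum to at most $3b$. Removing these vertices leaves at most $3b+1$ components, each with at most $c+2$ vertices. The non-star members thus have bounded size, which is statement 1. □

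## 5. Conclusions and future research

In this paper the graph of a rule was used to determine where a complete description of probabilistic independence by rules is possible. For stars one generalized rule suffices. For connected non-star graphs of unbounded branching no effective system suffices. In particular, the list that begins with $G2$a, $G2$b, $A8$ and $A9$ cannot be completed effectively even within its own format.

Two kinds of formats are not settled. The first consists of connected graphs with bounded branching and arbitrarily long runs of vertices of degree two, such as paths and the cycles of $G5$. The second consists of disconnected graphs whose components are stars or have bounded branching, such as matchings and the graphs of $G3$. The results also do not address the narrower question from [1] of how many generalized rules are needed to cover just the rules provable by multiinformation.

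## Appendix A. Proofs of Lemmas 2 and 3

### Lemma 2

Let $a_0\sim_{s_0}\omega_0$. By (F1), also $a_0\sim_{E(0)}\omega_0$ and $a_0\sim_{F(0)}\omega_0$. Below, $u$ and $v$ are words over $\Gamma$, and their lengths $|u|$ and $|v|$ are read modulo 2.

*Two stacks.* By (F3), choose for all $\alpha$ and $i$ a function $\lambda_{\alpha,i}:\mathcal A\to\mathcal A$ such that

$$\lambda_{\alpha,i}(a)\equiv_{L(\alpha,i)}a\qquad\text{and}\qquad\lambda_{\alpha,i}(a)\sim_{E(i+1)}\omega_0 .$$

Attach $a_0$ to the empty word, and define $a_{u\alpha}=\lambda_{\alpha,|u|}(a_u)$. Likewise attach $\omega_0$ to the empty word, and by (F3) choose recursively $\omega_{\beta v}$ such that

$$\omega_{\beta v}\equiv_{R(\beta,|v|)}\omega_v\qquad\text{and}\qquad a_0\sim_{F(|v|+1)}\omega_{\beta v}.$$

By construction, $a_u\sim_{E(|u|)}\omega_0$ and $a_0\sim_{F(|v|)}\omega_v$. Now $R(\beta,j)\le E(i)$ and $L(\alpha,i)\le F(j)$ for all parameter values. Induction on $v$, and on $u$, respectively, therefore gives

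$$a_u\sim_{E(|u|)}\omega_v\quad\text{and}\quad a_u\sim_{F(|v|)}\omega_v\qquad\text{for all }u,v.\tag{5}$$

*Rewriting.* Call a triple $(u,\gamma,v)$ *good* if $a_u\sim_{S(\gamma,|u|,|v|)}\omega_v$. Let $\theta$ be a relation $\alpha\beta=\gamma$, and write $L^*$ for $L^*(\theta,|u|,|v|)$. Then

$$(u,\gamma,v)\text{ is good}\iff a_u\sim_{L^*}\omega_v\iff a_{u\alpha}\sim_{L^*}\omega_v\iff(u\alpha,\beta,v)\text{ is good}.$$

The outer equivalences follow from (F1), (F2) and (5). The middle one holds because $L(\alpha,|u|)\le L^*$. The same argument with $R^*(\theta,|u|,|v|)$ shows that

$$(u,\gamma,v)\text{ is good}\iff(u,\alpha,\beta v)\text{ is good}.$$

For arbitrary generators $\alpha$ and $\beta$, the relations $\alpha1=\alpha$ and $1\beta=\beta$ now give

$$(u,\alpha,\beta v)\text{ is good}\iff(u\alpha,1,\beta v)\text{ is good}\iff(u\alpha,\beta,v)\text{ is good}.$$

So whether $(u,\gamma,v)$ is good depends only on the word $u\gamma v$. Let $\Lambda$ be the set of good words. For each relation $\alpha\beta=\gamma$, membership of $\Lambda$ is unaffected by replacing a factor $\alpha\beta$ by $\gamma$, or conversely.

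*A finite quotient.* A word $u\gamma$ belongs to $\Lambda$ exactly if $a_u\sim_{S(\gamma,|u|,0)}\omega_0$. The pair $(a_u,|u|)$ ranges over a finite set and is updated letter by letter. So $\Lambda$ is a regular language.

Call two nonempty words equivalent if exchanging them as factors of any word never affects membership of $\Lambda$. This is a congruence, and it has finitely many classes because $\Lambda$ is regular. The classes form a finite semigroup, generated by $\Gamma$, in which all relations of $\Theta$ hold. In this semigroup $1$ is an identity and every generator is invertible. It thus is a finite quotient of the presented group.

Since the instance is trivial, the one-letter words $w$ and $1$ are equivalent. The word $1$ is good by assumption. Hence $w$ is good, that is, $a_0\sim_{t_0}\omega_0$. □

### Lemma 3

Consider a distribution that satisfies $W1$ to $W10$. Until the last step, the premises are used only through (1).

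Fix a value $\kappa$ of $\mathbf{PQ}$ with positive probability, and call its components $p_s$ and $q_s$. Let $\mathcal A$ be the set of values of $A$ with positive probability. Let $\Omega$ be the set of joint values of all variables that have positive probability and extend $\kappa$. For $\omega\in\Omega$ with components $x$ and $z_s$, define

$$a\sim_s\omega\iff[a,x,p_s].$$

By $W3$ and $W4$, this is equivalent to $[a,z_s]$. In particular, the $A$-component of $\omega$ is related to $\omega$ by every $\sim_s$. Two observations are used repeatedly.

(i) *If $a\sim_t\omega$ and $[a,y,p_t,q_s]$, then $[a,x,y,p_t,q_s]$.*

Indeed, $\omega$ shows that $[x,p_t,q_s]$. So $W4$ gives $[a,x,p_t,q_s]$, and $W6$ applies.

(ii) *If $[y,\kappa]$, $[a,y,q_s]$ and $[a',y,q_s]$, then $a\equiv_sa'$.*

To see this, let $s\le t$ and $a\sim_t\omega$. By $W5$, both $[a,y,p_t,q_s]$ and $[a',y,p_t,q_s]$. Observation (i) gives $[x,y,p_t,q_s]$, and then $W7$ gives $[a',x,y,p_t,q_s]$. So $a'\sim_t\omega$. The other direction is symmetric.

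*Condition (F1).* Let $s\le t$ with $s\neq t$, and let $a\sim_s\omega$. From $[a,z_s]$ and $[z_s,z_t]$, premise $W2$ gives $[a,z_t]$.

*Condition (F2).* Let $s\sqcap t\le r$, $a\sim_s\omega$ and $a\sim_t\omega$. By $W2$, $[a,z_s,\kappa]$. Choose $y$ such that $[a,y,z_s,\kappa]$. Since $\omega$ shows that $[x,z_s,\kappa]$, the first triplet of $W8$ gives $[x,y,p_t,p_r,q_s]$. Observation (i) gives $[a,x,y,p_t,q_s]$. The second triplet of $W8$ combines these into $[a,x,y,p_t,p_r,q_s]$. So $a\sim_r\omega$.

*Condition (F3).* Let $s\perp t$, and let $a$ and $\omega$ be arbitrary. By $W1$ there is a $y$ with $[a,y,\kappa]$. Premise $W9$ gives $[x,y,p_t,q_s]$, so there is an $a'$ with $[a',x,y,p_t,q_s]$. Then $a'\sim_t\omega$, and $a'\equiv_sa$ by (ii). This is the first half of (F3).

For the second half, apply the first half to $t\perp s$. This gives $a''\equiv_ta$ with $a''\sim_s\omega$. By $W2$ there is an $\omega'\in\Omega$ that has $A$-component $a''$ and agrees with $\omega$ on $Z_s\mathbf Z_{>s}$. The agreement implies $\omega'\equiv_s\omega$. Moreover $a''\sim_t\omega'$, and hence $a\sim_t\omega'$.

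Each choice of $\kappa$ thus yields a frame.

*The consequent.* Write $s=s_0$ and $t=t_0$. Take any values with $[a,y,p_t,q_s]$ and $[a',y,p_t,q_s]$. It has to be shown that, for every $x$,

$$\Pr(x\mid a,y,p_t,q_s)=\Pr(x\mid a',y,p_t,q_s).\tag{6}$$

If both sides vanish there is nothing to prove. By symmetry, it may be assumed that $[a,x,y,p_t,q_s]$. Extend these values to a joint value $\omega$ of positive probability. Let $\kappa$ be its $\mathbf{PQ}$-part, with $Q_t$-component $q_t$, and use the frame of $\kappa$.

By (ii), $a\equiv_sa'$. Since $a\sim_s\omega$, also $a'\sim_s\omega$, and the hypothesis of the lemma gives $a'\sim_t\omega$. Observation (i) now gives $[a',x,y,p_t,q_s]$, and then $W10$ gives $[a',x,y,p_t,q_s,q_t]$.

It remains to compare the probabilities. For $b\in\{a,a'\}$ put $\varphi(b)=\Pr(b\mid x,p_t)/\Pr(b)$. For $r\in\{s,t\}$,

$$\Pr(x\mid b,y,p_t,q_r)=\Pr(x\mid b,p_t,q_r)=\frac{\Pr(b\mid x,p_t,q_r)}{\Pr(b\mid p_t,q_r)}\Pr(x\mid p_t,q_r)=\varphi(b)\Pr(x\mid p_t,q_r).$$

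The first equality uses $W6$, and the last uses $W4$ and $W1$. All probabilities involved are positive.

For $r=t$, the left-hand side does not depend on $b$, by $W7$ for the inclusion $t\le t$. Hence $\varphi(a)=\varphi(a')$. Taking $r=s$ now gives (6). □

## References

[1] J.H. Bolt, Two generalizations of the semi-graphoid rule of probabilistic independence and more, Int. J. Approx. Reason. 161 (2023) 108985.

[2] J.H. Bolt, L.C. van der Gaag, Generalized rules of probabilistic independence, in: Symbolic and Quantitative Approaches to Reasoning with Uncertainty, Springer, 2021, pp. 590–602.

[3] M.R. Bridson, H. Wilton, The triviality problem for profinite completions, Invent. Math. 202 (2015) 839–874.

[4] I. Csiszár, J. Körner, Information Theory: Coding Theorems for Discrete Memoryless Systems, second ed., Cambridge University Press, 2011.

[5] C. Herrmann, On the undecidability of implications between embedded multivalued database dependencies, Inf. Comput. 122 (1995) 221–235; corrigendum, Inf. Comput. 204 (2006) 1847–1851.

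[6] M. Ito, A. Saito, T. Nishizeki, Secret sharing scheme realizing general access structure, in: Proc. IEEE Globecom, 1987, pp. 99–102.

[7] L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465, 2022.

[8] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, IEEE Trans. Inf. Theory 69 (2023) 3493–3510.

[9] C.T. Li, A pair of Bayesian network structures has undecidable conditional independencies, arXiv:2405.07107, 2024.

[10] K.A. Mihailova, The occurrence problem for direct products of groups, Dokl. Akad. Nauk SSSR 119 (1958) 1103–1105.

[11] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

[12] Y. Sagiv, S.F. Walecka, Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies, J. ACM 29 (1982) 103–117.

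[13] A.M. Slobodskoi, Unsolvability of the universal theory of finite groups, Algebra Log. 20 (1981) 139–156.

[14] M. Studený, Multiinformation and the problem of characterization of conditional independence relations, Probl. Control Inf. Theory 18 (1989) 3–16.

[15] M. Studený, Conditional independence relations have no finite complete characterization, in: Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, vol. B, Kluwer, 1992, pp. 377–396.

[16] S.K.M. Wong, Z.W. Wang, On axiomatization of probabilistic conditional independencies, in: Proc. Tenth Conference on Uncertainty in Artificial Intelligence, 1994; arXiv:1302.6853.
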